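# Power Means of the LRU Miss Rate under IRM: Sharp Bounds for Arbitrary Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a power-law popularity of parameter $a>1$, the ratio of LRU Miss Rate (MR) to Static MR tends to Jelenkovic's constant $K(a)=(1-1/a)\Gamma(1-1/a)^a$. We show that these constants also bound every popularity on a finite alphabet, under independent references, once MR is averaged over cache sizes. For $\beta\ge1$, the mean of order $\beta$ of the exact LRU MR is at most $K(1+1/\beta)$ times that of Static MR, and this constant is sharp. The known $\pi/2$ bound is the case $\beta=1$. Under Fagin's approximation the inequality holds for all $\beta>0$, with $e^\gamma$ for the geometric mean; for exact LRU these cases hold with explicit corrections. We also show that $K(1+q)$ is the sharp constant for the $q$-th moment of the stack position when $0<q\le1.1$, and that it is exceeded for every $q\ge2$.

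## 1. Introduction

Under the Independent Reference Model (IRM), an LRU cache misses at least as often as the Static cache, which keeps the most popular addresses. For a power law of parameter $a>1$ on an infinite alphabet, (Jelenkovic, 1999) proved that the LRU/Static ratio tends, as the cache grows, to

$$K(a)=\Big(1-\frac1a\Big)\,\Gamma\Big(1-\frac1a\Big)^a .$$

Using the approximation of (Fagin, 1977), (Berthet, 2017) followed this ratio over the whole range of cache sizes of a finite alphabet. The maxima computed there lie above $K(a)$ and approach $e^\gamma\approx1.781$ as $a$ grows.

We ask **how high this curve can be, taken as a whole, when the popularity is arbitrary**.

At a single cache size $D$ there is no constant bound, since the ratio can be of order $\ln D$ (see Kumar et al., 2026). The sharp result known for the whole curve is that of (Chung, Hajela and Seymour, 1988). In cache terms, it says that the sum of LRU MR over all sizes is at most $\pi/2$ times the same sum for Static. Now $\pi/2=K(2)$. We show that every other value of $K$ is a worst-case constant too.

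Write $M(D)$ and $S(D)$ for the exact stationary LRU and Static miss rates. Our main result is that, under IRM, for any popularity on $N$ addresses and any $\beta\ge1$,

$$\Big(\sum_{D=0}^{N-1}M(D)^\beta\Big)^{1/\beta}\le K\Big(1+\frac1\beta\Big)\Big(\sum_{D=0}^{N-1}S(D)^\beta\Big)^{1/\beta}.$$

Equality is approached by the power law of parameter $1+1/\beta$.

Section 2 fixes the notation.

Section 3 proves the inequality under Fagin's approximation for all $\beta>0$, together with a weighted version (Property P1).

Section 4 treats exact LRU. No correction is needed for $\beta\ge1$ (P2). Explicit corrections cover all $\beta>0$ (P3) and the geometric mean (P4). In particular, the geometric mean of the LRU/Static ratio is at most $e^\gamma+o(1)$ whenever the smallest probability is $e^{-o(N)}$.

Section 5 extends the $\pi/2$ bound in another direction, to moments of order $0<q\le1.1$ of the stack position (P5). The same inequality is false for $q\ge2$ (P6).

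Section 6 states the sharpness of the constants (P7) and discusses earlier work. The longer proofs are in the Appendices.

## 2. Miss Rates under IRM

### a. Terminology

The popularity is $p_1\ge\dots\ge p_N>0$, with $\sum p_i=1$ and $N\ge2$. Accesses are independent and LRU is in steady state. For a given access:

- $R$ is the popularity rank of the address.
- $C$ is its *stack position*, that is, one plus its stack distance. This is also the move-to-front search cost.

The miss rates at size $D$ are $M(D)=\Pr(C>D)$ and $S(D)=\Pr(R>D)=\sum_{i>D}p_i$.

We extend $S$ linearly between integers. Then $S(x)=\Pr(Y>x)$, where $Y=R-Z$ and $Z$ is uniform on $(0,1)$, independent of everything else.

### b. Stack position and Fagin's approximation

We use the Poisson representation of (Fill and Holst, 1996). Let $\tau_1,\dots,\tau_N$ be independent exponential variables of rates $p_1,\dots,p_N$, independent of $R$, and put $\tau=\tau_R$. Then

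$$C=1+\#\{j\ne R:\tau_j<\tau\}.$$

The count $n_t=\#\{j:\tau_j<t\}$ has as its mean the working-set function

$$W(t)=\sum_i(1-e^{-p_it}),$$

and $\Pr(\tau>t)=W'(t)$. Fagin's approximation, in the exponential form of (Che et al., 2002), is

$$\tilde M(x)=W'(W^{-1}(x))=\Pr(X>x),\qquad\text{where } X=W(\tau).$$

Given $R$, the variable $U=e^{-p_R\tau}$ is uniform on $(0,1)$. Given $(R,\tau)$, $C-1$ is a sum of independent Bernoulli variables. Hence

$$\mathrm E[C\mid R,\tau]=X+U,\qquad \mathrm{Var}[C\mid R,\tau]\le X+U-1.\tag{1}$$

Both $M$ and $\tilde M$ have the form $\sum p_i(1-h_i)$, where the $h_i\in[0,1]$ add up to the cache size. Therefore

$$M(D)\ge S(D),\qquad \tilde M(x)\ge S(x).\tag{2}$$

### c. Jelenkovic's constant

Whenever a parameter $a>1$ is fixed, we write

$$\theta=1/a,\qquad b=1-\theta,\qquad g=\Gamma(1+b),$$

so that $K(a)=g^ab^{1-a}$.

In $\ln K=[\ln\Gamma(1+b)-b\ln b]/(1-b)$, the numerator is concave in $b$ and vanishes at $b=1$. This gives the known fact that $K$ increases from $1$ to $e^\gamma$.

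## 3. LRU vs Static under Fagin's Approximation

### a. A working-set function for Static

Define

$$V(t)=\sum_i\min(1,p_it).$$

This function is concave and piecewise linear. Its slope is $1$ before $1/p_1$, $S(D)$ between $1/p_D$ and $1/p_{D+1}$, and $0$ after $1/p_N$.

From $1-e^{-x}=\int_0^\infty\min(y,x)e^{-y}dy$ we get $W(t)=\int_0^\infty V(t/y)\,ye^{-y}dy$. For any $a>1$, let $G$ have the Gamma density $y^be^{-y}/g$. The identity becomes

$$\boxed{W(t)=g\,\mathrm E\big[G^\theta\,V(t/G)\big].}\tag{3}$$

Thus $W/g$ is an average of rescaled copies of $V$.

### b. The inequality

**Property P1.** *Let $0<r\le1$, $\beta>0$ and $r+\beta\ge1$. For every popularity,*

$$\int_0^N\tilde M(x)^\beta\,d(x^r)\le K\Big(1+\frac r\beta\Big)^{\beta}\int_0^NS(x)^\beta\,d(x^r).$$

*In particular this holds for $r=1$ and all $\beta>0$. Moreover,*

$$\frac1N\int_0^N\ln\frac{\tilde M(x)}{S(x)}\,dx\le\gamma .$$

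*Proof.* Take $a=1+r/\beta$, so that $\theta=\beta/(r+\beta)$ and $b=r/(r+\beta)$. Put

$$J(f)=r\int_0^\infty f^{r-1}(f')^{1+\beta}dt .$$

By the substitution $x=W(t)$, the left side of the inequality is $J(W)$.

*From $W$ to $V$.* The function $(u,v)\mapsto u^{r-1}v^{1+\beta}$ is convex on $u>0$, $v\ge0$. Indeed, its Hessian has nonnegative diagonal entries, and its determinant has the sign of $(1-r)(r+\beta-1)\ge0$.

Replacing $V(t)$ by $y^\theta V(t/y)$ multiplies $J$ by $y^{\theta(r+\beta)-\beta}=1$. Jensen's inequality applied to (3) and its derivative therefore gives

$$J(W)\le g^{r+\beta}J(V).$$

*From $V$ to $S$.* Let $\sigma:[0,1]\to[0,N]$ be the inverse of $S$, and put

$$I=\int_0^NS^\beta d(x^r)=\int_0^1\sigma(m)^r\,d(m^\beta).$$

If $S(D)<m<S(D-1)$, then $V'(t)>m$ exactly for $t<1/p_D$, and

$$V(1/p_D)=D+S(D)/p_D=\sigma(m)-m\sigma'(m).$$

By Fubini's theorem,

$$J(V)=\int_0^\infty (V')^\beta d(V^r)=\int_0^1(\sigma-m\sigma')^r\,d(m^\beta).$$

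Since $r\le1$, the tangent at $\sigma/b$ gives

$$(\sigma-m\sigma')^r\le(\sigma/b)^r+b^{1-r}\,r\sigma^{r-1}\big[(1-1/b)\sigma-m\sigma'\big].$$

The last term integrates to zero against $d(m^\beta)$. This is because $r(1-1/b)=-\beta$, while

$$\int_0^1r\sigma^{r-1}(-m\sigma')\,d(m^\beta)=\beta\int_0^1m^\beta\,d(-\sigma^r)=\beta I .$$

Hence $J(V)\le b^{-r}I$. Finally, $g^{r+\beta}b^{-r}=K(a)^\beta$.

For the last statement, take $r=1$, divide by $N$, take $\beta$-th roots and let $\beta\to0$. The logarithms are integrable because $1\ge\tilde M(x)\ge S(x)\ge p_N(N-x)$. ∎

## 4. Power Means of the Exact LRU Miss Rate

### a. Order β ≥ 1

**Property P2.** *For every popularity and every $\beta\ge1$,*

$$\boxed{\sum_{D=0}^{N-1}M(D)^\beta\le K(1+1/\beta)^\beta\sum_{D=0}^{N-1}S(D)^\beta .}$$

*Proof.* The variable $\xi=W'(\tau)$ is uniform on $(0,1)$. Since $\beta\xi^{\beta-1}$ is nondecreasing in $\xi$, every event $\mathcal A$ satisfies

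$$\Pr(\mathcal A)^\beta\le\mathrm E\big[\beta\xi^{\beta-1}\mathbf 1_{\mathcal A}\big].$$

Equality holds for the events $\{\xi<m\}$, hence for the events $\{X>x\}$. We sum over the events $\{C>D\}$ and use (1):

$$\sum_DM(D)^\beta\le\mathrm E\big[\beta\xi^{\beta-1}(X+U)\big]=\int_0^N\tilde M^\beta dx+\beta\,\mathrm E[U\xi^{\beta-1}].$$

As $U$ and $\xi$ are both uniform, Hölder's inequality gives $\mathrm E[U\xi^{\beta-1}]\le1/(1+\beta)$.

The function $S^\beta$ is convex on each unit interval, with $S(0)=1$ and $S(N)=0$. The trapezoid rule then gives $\int_0^NS^\beta dx\le\sum_DS(D)^\beta-\frac12$. With $K=K(1+1/\beta)$, P1 yields

$$\sum_DM(D)^\beta\le K^\beta\sum_DS(D)^\beta-\frac{K^\beta}2+\frac\beta{1+\beta}.$$

By convexity, $\ln\Gamma(1+x)\ge-\gamma x$. Therefore

$$K^\beta=(1+\beta)\,\Gamma\Big(1+\frac1{1+\beta}\Big)^{1+\beta}\ge(1+\beta)e^{-\gamma}>\frac{1+\beta}2\ge\frac{2\beta}{1+\beta},$$

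and the two extra terms have a negative sum. ∎

P2 can also be read in terms of memory. Draw a target miss rate $m\in(0,1)$ with density $\beta m^{\beta-1}$. Then $\sum_DM(D)^\beta$ is the expected size of the smallest LRU cache that meets the target. It is at most $K^\beta$ times the expected size needed by Static.

### b. Any order β > 0

For smaller $\beta$, fluctuations of the working set matter. They can be absorbed by a shift of the cache size that depends neither on $N$ nor on the popularity.

**Property P3.** *For every popularity, every $\beta>0$ and every integer $h\ge2$,*

$$\sum_{D=h+1}^{N-1}M(D)^\beta\le\Big(\frac h{h-1}\,K(1+1/\beta)\Big)^\beta\sum_{D=0}^{N-1}S(D)^\beta .$$

The omitted terms add up to at most $h+1$. So, for fixed $\beta>0$, the inequality of P2 holds up to a factor $1+o(1)$ along any sequence of popularities with $\sum_DS(D)^\beta\to\infty$.

*Proof.* For $x>0$ and $1\le y\le z$ we have $y(e^x-1)\le e^{yx}-1$. Hence

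$$\frac{d}{d\ln y}\ln\big(e^{-x}+y(1-e^{-x})\big)=\frac{y(e^x-1)}{1+y(e^x-1)}\le1-e^{-zx}.$$

Integrate from $y=1$ to $y=z$ and sum over $x=p_ju$. This gives $\mathrm E\,z^{n_u}\le z^{W(zu)}$.

Suppose $D\ge W(t)+h$. For $u<t$, Markov's inequality with $z=t/u$ gives $\Pr(n_u\ge D)\le(u/t)^h$. Given $R$ and $\tau=u$, the probability that $C>D$ is at most $\Pr(n_u\ge D)$. Therefore

$$M(D)\le\mathrm E\min\big(1,(\tau/t)^h\big)=\int_0^1W'(tv)\,hv^{h-1}dv=:f(t).$$

Put $\bar M=f\circ W^{-1}$. We have shown that

$$M(D)\le\bar M(x)\quad\text{for }0<x\le D-h.\tag{4}$$

Let $\rho=1+\beta$. Minkowski's inequality in $L^\rho(0,\infty)$ gives

$$\|f\|_\rho\le\|W'\|_\rho\int_0^1hv^{h-1-1/\rho}dv\le\frac h{h-1}\|W'\|_\rho .$$

Also $\|W'\|_\rho^\rho=\int_0^N\tilde M^\beta dx$. By Hölder's inequality, P1 and the monotonicity of $S$,

$$\int_0^N\bar M^\beta dx=\int_0^\infty f^\beta W'dt\le\|f\|_\rho^\beta\,\|W'\|_\rho\le\Big(\frac{h\,K(1+1/\beta)}{h-1}\Big)^\beta\sum_{D=0}^{N-1}S(D)^\beta.\tag{5}$$

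It remains to apply (4) on each interval $(D-h-1,D-h)$. ∎

### c. Geometric mean

**Property P4.** *Let $\ell=\frac1N\ln(1/p_N)$. For every popularity,*

$$\frac1N\sum_{D=0}^{N-1}\ln\frac{M(D)}{S(D)}\le\gamma+2\sqrt\ell+3\ell .$$

*Proof.* Suppose first that $h+1\le N$. Divide (5) by $N$, apply Jensen's inequality on the left, and let $\beta\to0$:

$$\frac1N\int_0^N\ln\bar M\,dx\le\gamma+\frac1{h-1}+\frac1N\sum_{D=0}^{N-1}\ln S(D).$$

By (4) and $M\le1$, the integral over $(0,N-h-1)$ is at least $\sum_{D=0}^{N-1}\ln M(D)$.

On the remaining interval, $\bar M(x)\ge\tilde M(x)\ge p_N(N-x)$. Since $h+1\ge3>e$, the integral there is at least $(h+1)\ln p_N$.

The mean in P4 is thus at most $\gamma+1/(h-1)+(h+1)\ell$. This bound also holds when $h+1>N$, because $M(D)/S(D)\le1/p_N$. Now take $h-1=\lceil\ell^{-1/2}\rceil$. ∎

By (2), every term of the sum is nonnegative. So, for $c>1$, the proportion of cache sizes with $M(D)\ge c\,S(D)$ is at most $(\gamma+2\sqrt\ell+3\ell)/\ln c$.

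### d. A correction is necessary for small β

Take $p_i\propto\varepsilon^i$. The probability that the $D$ most recent addresses differ from $\{1,\dots,D\}$ is at most $\sum_{i\le D<j}p_j/p_i=O(\varepsilon)$.

If the $D-1$ most recent addresses are $\{1,\dots,D-1\}$, the next one is $D+1$ with probability $p_{D+1}/S(D-1)$. Address $D$ is then out of the cache. Uniformly in $1\le D<N$, it follows that

$$M(D)\ge(1-O(\varepsilon))\Big(p_{D+1}+\frac{p_D\,p_{D+1}}{S(D-1)}\Big)\ge(2-O(\varepsilon))\,S(D).$$

Since $2^{6/7}>e^\gamma$, the geometric mean of the ratio exceeds $e^\gamma$ for a small fixed $\varepsilon$ and all $N\ge7$. The inequality of P2 is therefore false for sufficiently small $\beta$. The example also shows that a bounded $\ell$ is not enough to obtain $e^\gamma+o(1)$.

## 5. Moments of the Stack Position

The $\pi/2$ bound can be written $\mathrm E\,C\le K(2)\,\mathrm E\,R$. Other moments weight the cache sizes differently, since

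$$\mathrm E\,C^q=\sum_{D\ge0}\big((D+1)^q-D^q\big)M(D).$$

### a. Orders up to 1.1

**Property P5.** *For every popularity and every $0<q\le1.1$,*

$$\boxed{\mathrm E\,C^q\le K(1+q)\,\mathrm E\,R^q .}$$

*Proof for $q\le1$.* Appendix 1 proves the following comparison between exact LRU and Fagin's approximation:

$$\mathrm E\,e^{-s(C-Z)}\ge\mathrm E\,e^{-sX}\qquad\text{for all }s>0.\tag{6}$$

For $0<q<1$, $x^q$ is a positive multiple of $\int_0^\infty(1-e^{-sx})s^{-q-1}ds$. So (6) gives $\mathrm E(C-Z)^q\le\mathrm E\,X^q$. For $q=1$ this is an equality, by (1). Then P1 with $r=q$ and $\beta=1$ yields

$$\mathrm E(C-Z)^q\le K(1+q)\,\mathrm E(R-Z)^q .$$

The quantity $\Delta(k)=k^q-\mathrm E(k-Z)^q$ is positive and nonincreasing in $k$. By (2), $C$ is stochastically larger than $R$. Hence

$$\mathrm E\,\Delta(C)\le\mathrm E\,\Delta(R)\le K(1+q)\,\mathrm E\,\Delta(R).$$

Adding the last two displays gives the result. ∎

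For $q>1$ the convexity used in P1 is lost. Appendix 2 covers $1<q\le1.1$ by measuring how much the averaging in (3) gains. The value $1.1$ is not optimized, but it shows that the classical case $q=1$ is not the end of the range.

### b. Orders 2 and above

**Property P6.** *For every $q\ge2$ there is a popularity on a finite alphabet with $\mathrm E\,C^q>K(1+q)\,\mathrm E\,R^q$.*

The proof is in Appendix 4.

## 6. Sharpness and Relation to Other Works

### a. Extremal popularities

**Property P7.** *The constant $K$ cannot be lowered in P1, P2 or P5, nor in P3 taken for all $h$. It is approached, as $N\to\infty$, by the power law $p_i\propto i^{-a}$ whose parameter $a$ is the argument of $K$. The constant $\gamma$ in P1 and P4 is approached by $p_i\propto e^{-i/\sqrt N}$, for which $\ell\to0$.*

The proof is in Appendix 3.

### b. Relation to other works

The closest result is that of (Chung, Hajela and Seymour, 1988), which is the case $\beta=1$ of P2 and $q=1$ of P5. Its sharpness for $p_i\propto i^{-2}$ is due to (Gonnet, Munro and Suwanda, 1981). That proof applies Hilbert's inequality to the formula for $\mathrm E\,C$ as a sum over pairs of addresses, a formula specific to the mean.

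Averaging over dilations, as we do in P1, is the classical method for homogeneous kernels (Hardy, Littlewood and Pólya, 1952, Chapter IX). For $r=1$, our first step is a variant of Hardy's inequality for the Laplace transform.

(Jelenkovic, 1999) obtained $K(a)$ as a limit for power-law tails, and $e^\gamma$ for a class of light tails. Large-alphabet limits for general profiles are given in (Hattori and Hattori, 2009), and (Fricker et al., 2012) justify the approximation through the concentration of $n_t$. The limit computations in Appendices 3 and 4 follow these ideas. (Leisen et al., 2011) compute limiting moments of $C$ for a particular random popularity.

Distribution-free bounds at a fixed cache size go back to (Franaszek and Wagner, 1974). (Kumar et al., 2026) bound the LRU/Static ratio by a constant times the square of a "subset entropy", which can be of order $\ln D$. Judging a policy over most cache sizes is the idea of loose competitiveness (Young, 2002), where traces are adversarial.

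We know of no earlier sharp bound, valid for all popularities, for $\beta\ne1$, for $q\ne1$, or for the geometric mean of the LRU/Static ratio.

## 7. Conclusion

Under IRM, each Jelenkovic constant is the worst case, over all popularities, of a ratio of power means of LRU and Static MR. For $1<a\le2$ this holds for exact LRU on every finite alphabet. For $a>2$ it holds under Fagin's approximation, and for exact LRU up to the correction of P3.

Three questions remain open:

- For which $\beta<1$ does P2 hold without correction?
- For which $q$ between $1.1$ and $2$ does P5 hold, and what is the sharp constant for $q=2$?
- With no condition on $\ell$, is the geometric mean of the exact ratio always at most $2$? Section 4.d shows that no smaller constant is possible.

## *Appendix 1: Proof of inequality (6)*

Fix $s>0$. Put $z=1-e^{-s}$ and

$$\varphi_0(x)=1-e^{-x},\qquad \varphi_1(x)=-\tfrac1s\ln\big(1-z\varphi_0(x)\big).$$

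Both functions increase from $0$ to $1$. Since $\mathrm E\,e^{-s(1-Z)}=z/s$, the Poisson representation gives

$$\mathrm E\,e^{-s(C-Z)}=\frac zs\sum_i\int_0^\infty p_i^2e^{-p_it}\prod_{j\ne i}\big(1-z\varphi_0(p_jt)\big)dt=\int_0^\infty e^{-s\sum_j\varphi_1(p_jt)}\,d\Big(\sum_ip_i\varphi_1(p_it)\Big).$$

With $\varphi_0$ in place of $\varphi_1$, the last integral is $\mathrm E\,e^{-sX}$.

For $0<u<N$ and $k=0,1$, define $t_k$ by $\sum_j\varphi_k(p_jt_k)=u$, and put $P_k(u)=\sum_ip_i\varphi_k(p_it_k)$. Each $P_k$ increases from $0$ to $1$. Integration by parts gives

$$\mathrm E\,e^{-s(C-Z)}-\mathrm E\,e^{-sX}=s\int_0^Ne^{-su}\big(P_1(u)-P_0(u)\big)du .$$

It suffices to show that $P_1\ge P_0$.

Write $\varphi_1(x)=\varphi_0(y(x))$. With $\omega=(e^s-1)e^{-x}$,

$$e^{-y(x)}=\frac{\ln(1+\omega)}s,\qquad y'(x)=\frac{\omega}{(1+\omega)\ln(1+\omega)} .$$

The function $(1+\omega)\ln(1+\omega)$ is convex and vanishes at $0$. So $y'$ decreases with $\omega$, and increases with $x$. Since $y(0)=0$, the quotient $y(x)/x$ is increasing.

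The difference $\delta_i=\varphi_1(p_it_1)-\varphi_0(p_it_0)$ has the sign of $y(p_it_1)/p_i-t_0$, which increases with $p_i$. There is thus a number $p^*$ with $(p_i-p^*)\delta_i\ge0$ for all $i$. Since $\sum_i\delta_i=0$,

$$P_1(u)-P_0(u)=\sum_i(p_i-p^*)\delta_i\ge0 .\qquad∎$$

## *Appendix 2: Property P5 for 1 < q ≤ 1.1*

Put $\eta=q-1\le0.1$ and $a=q+1$, so that $b=q/a\ge\frac12\ge\theta$.

For $c>1$ and $x\ge0$, Taylor's formula reads

$$x^c-1-c(x-1)=(x-1)^2\,c(c-1)\int_0^1(1-y)\big(1+y(x-1)\big)^{c-2}dy .$$

The factor multiplying $(x-1)^2$ is monotone in $x$ and equals $c-1$ at $x=0$. Hence

$$x^c\ge1+c(x-1)+(c-1)(x-1)^2\quad\text{if }c\ge2,\tag{7}$$

and the reverse inequality holds if $1<c\le2$.

**Step 1: Fagin's approximation.** We show that $\mathrm E\,X^q\le K(a)\,\mathrm E\,Y^q$.

With $t=e^s$, define $v(s)=t^{-\theta}V(t)$, $w(s)=t^{-\theta}W(t)/g$ and $u=v'/b$. The functions $v$ and $w$ are positive, locally Lipschitz, and decay exponentially at both ends. From $0\le tV'\le V$ we get $-\theta v\le v'\le bv$, so $|u|\le v$. By (3),

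$$w(s)=\mathrm E\,v(s-\ln G).$$

Let $\nu(\lambda)=\#\{i:p_i>\lambda\}$. Almost everywhere, $\nu(1/t)=V-tV'=b\,t^\theta(v-u)$. Therefore

$$\mathrm E\,Y^q=\frac1a\int_0^\infty\nu(\lambda)^ad\lambda=\frac{b^a}a\int_{\mathbb R}(v-u)^ads,$$

$$\mathrm E\,X^q=q\int_0^\infty W^\eta W'^2dt=\frac{q\,g^a}{a^2}\int_{\mathbb R}\big(w^a+a^2w^\eta w'^2\big)ds .$$

In the second line, the cross term in $w^{a-1}w'$ has integrated to zero. The ratio of the two prefactors is $K(a)$, so it remains to compare the two integrals.

Apply (7) with $c=a$ and $x=1-u/v$. Since $\int v^{a-1}u\,ds=0$, translation invariance gives

$$\int(v-u)^ads\ge\int\big(v^a+qv^\eta u^2\big)ds=\int w(s)^a\,\mathrm E\big[A^a+qA^\eta B^2\big]ds,$$

where $A=v(s-\ln G)/w(s)$ and $B=u(s-\ln G)/w(s)$.

Fix $s$ and put $\kappa=|w'|/(bw)$. Since $ab=q$, it suffices to prove that

$$\mathrm E\big[A^a+qA^\eta B^2\big]\ge1+q^2\kappa^2 .$$

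We have $\mathrm E\,A=1$, $|B|\le A$ and $\mathrm E\,B^2\ge(\mathrm E\,B)^2=\kappa^2$.

Differentiating the density of $\ln G$, as in the Cramér–Rao bound, gives $w'/w=\mathrm E[(A-1)(1+b-G)]$. Since $\mathrm{Var}\,G=1+b$, the Cauchy–Schwarz inequality yields

$$\mathrm E(A-1)^2\ge\frac{b^2\kappa^2}{1+b}\ge\frac{\kappa^2}6 .$$

By (7), $\mathrm E\,A^a\ge1+q\,\mathrm E(A-1)^2$. Also $A^\eta\ge1+\eta\ln A\ge1-\eta|A-1|/A$, so that

$$A^\eta B^2\ge B^2-\eta|B||A-1|\ge B^2-\tfrac\eta2\big(B^2+(A-1)^2\big).$$

Combining these bounds,

$$\mathrm E\big[A^a+qA^\eta B^2\big]\ge1+q\Big(1-\frac\eta2\Big)\frac76\,\kappa^2\ge1+q^2\kappa^2,$$

because $0.95\cdot\frac76>1.1\ge q$.

**Step 2: exact LRU.** Let $\mu=X+U\ge1$. Apply the reverse of (7) with $c=q$ and $x=C/\mu$, and use (1):

$$\mathrm E[C^q\mid R,\tau]\le\mu^q+\eta\mu^{\eta-1}(\mu-1)\le\mu^q+\eta X^\eta .$$

By concavity of $x^\eta$, we have $\mu^q-X^q\le qU(X+\frac12)^\eta$. Given $R$, $U$ decreases with $\tau$ and has mean $\frac12$, while $X$ increases with $\tau$. Chebyshev's correlation inequality then gives

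$$\mathrm E\,C^q\le\mathrm E\,X^q+\frac{1+3\eta}2\,\mathrm E\big(X+\tfrac12\big)^\eta .$$

The function $(x+\frac12)^\eta-x^\eta$ is positive and decreasing, and $X$ is stochastically larger than $Y$ by (2). Together with P1 for $r=\eta$, $\beta=1$, and then Jensen's inequality, this gives

$$\mathrm E\big(X+\tfrac12\big)^\eta\le K(1+\eta)\,\mathrm E\big(Y+\tfrac12\big)^\eta\le K(1+\eta)\,\mathrm E\,R^\eta .$$

For $k\ge1$ and $0\le y\le1$, concavity of $1-(1-y)^q$ gives $k^q-(k-y)^q\ge k^\eta\big(1-(1-y)^q\big)$. Integrating over $y$, we obtain $\mathrm E\,Y^q\le\mathrm E\,R^q-\frac{1+\eta}{2+\eta}\mathrm E\,R^\eta$. With Step 1,

$$\mathrm E\,C^q\le K(a)\,\mathrm E\,R^q+\Big[\frac{1+3\eta}2K(1+\eta)-\frac{1+\eta}{2+\eta}K(a)\Big]\mathrm E\,R^\eta .$$

For $\eta\le0.1$ we have $\frac{(1+3\eta)(2+\eta)}{2(1+\eta)}<1.25$. Convexity of $\Gamma$ between $1$ and $\frac32$ gives $\Gamma(12/11)<0.98$, so

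$$K(1+\eta)\le K(1.1)=11^{0.1}\,\Gamma(12/11)^{1.1}<1.271\times0.98<1.25 .$$

Since $1.25^2<\pi/2\le K(a)$, the bracket is negative. ∎

## *Appendix 3: Property P7*

If $\tau>t$ and at least $D$ addresses $j\ne R$ have $\tau_j<t$, the access is a miss. Hence

$$M(D)\ge W'(t)\Pr(n_t\ge D+1),\qquad\text{and}\qquad\tilde M(D)\ge W'(t)\ \text{ if }W(t)\ge D.\tag{8}$$

We also have $\mathrm{Var}\,n_t=W(2t)-W(t)\le W(t)$.

In this Appendix we use unnormalized rates. This rescales time and multiplies $M$, $\tilde M$ and $S$ by the same factor.

**Power laws.** Take rates $i^{-a}$ for $i\le N$. Let $D\to\infty$ with $D/N\to0$, and put $t=cD^a$. Riemann sums give

$$\frac{W(t)}D\to c^\theta\,\Gamma(b),\qquad D^{a-1}W'(t)\to\theta c^{-b}\,\Gamma(b),\qquad D^{a-1}S(D)\to\frac1{a-1}.$$

If $c>\Gamma(b)^{-a}$, the first limit exceeds $1$, and Chebyshev's inequality gives $\Pr(n_t\ge D+1)\to1$. Let $c$ decrease to $\Gamma(b)^{-a}$ in (8). Both $M(D)/S(D)$ and $\tilde M(D)/S(D)$ then have lower limit at least $b\,\Gamma(b)^a=K(a)$. This holds along every such sequence, so it holds uniformly for $\ln N\le D\le N/\ln N$.

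Now let $a=1+r/\beta$. The quantity $x^{r-1}S(x)^\beta$ is $O(1/x)$ on $[1,N]$, and is of exact order $1/x$ on $[1,N/2]$. Its integral or sum is thus of order $\ln N$. Only $O(\ln\ln N)$ of it comes from outside $[\ln N,N/\ln N]$.

This proves sharpness in P1, in P2 and P3 (with $r=1$), and in P5 (with $r=q$, $\beta=1$).

**Geometric mean.** Take rates $e^{-i/k}$ with $k=\sqrt N$, so that $\ell=O(1/k)$. Fix $0<\delta<1$, let $D=\delta N+O(1)$, and put $t=ce^{D/k}$. Riemann sums give

$$\frac{W(t)-D}k\to\int_0^c\frac{1-e^{-y}}ydy-\int_c^\infty\frac{e^{-y}}ydy=\ln c+\gamma,\qquad\frac{W'(t)}{S(D)}\to\frac1c .$$

In particular $\mathrm{Var}\,n_t\sim k\ln2$. For $c>e^{-\gamma}$, Chebyshev's inequality gives $\Pr(n_t\ge D+1)\to1$. By (8), both ratios have lower limit at least $e^\gamma$. Their logarithms are nonnegative by (2), and Fatou's lemma in $\delta$ concludes the proof. ∎

## *Appendix 4: Property P6*

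Let $q\ge2$, $a=q+1$, $0<\varepsilon<1$ and $\alpha=(1-\varepsilon)/a$. Let $p(x)$, for $x>0$, be the inverse function of

$$\nu(\lambda)=\lambda^{-\alpha}e^{-\lambda}.$$

This profile has a logarithmic head and a power-law tail of parameter $1/\alpha>a$. Its total mass is $m=\Gamma(1-\alpha)$, and its working-set function is

$$W_\infty(t)=\int_0^\infty(1-e^{-tp(x)})dx=\int_0^\infty te^{-\lambda t}\nu(\lambda)d\lambda=m\,t(1+t)^{\alpha-1}.$$

**Finite popularities.** Take rates $p(i/k)$ for $i\le k^2$, and let $k\to\infty$. Since $p(\lceil kx\rceil/k)\le p(x)$, dominated convergence applies. The total rate is asymptotic to $km$, and $W/k$ and $W'/k$ tend to $W_\infty$ and $W_\infty'$. Likewise,

$$m\,\mathrm E(R/k)^q\to\int_0^\infty x^qp(x)dx=\frac1a\int_0^\infty\nu(\lambda)^ad\lambda=\Gamma(\varepsilon)\,a^{-1-\varepsilon}.$$

By (8) and Chebyshev's inequality, $\liminf m\Pr(C>kx)\ge W_\infty'(t)$ whenever $W_\infty(t)>x$. Fatou's lemma and the substitution $y=1/(1+t)$ give

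$$\liminf m\,\mathrm E(C/k)^q\ge q\int_0^\infty W_\infty^{q-1}W_\infty'^2\,dt=q\,m^a\int_0^1(1-y)^{q-1}\big(\alpha+(1-\alpha)y\big)^2y^{\varepsilon-1}dy .$$

Evaluating the three Beta integrals, we obtain $\liminf\mathrm E\,C^q/\mathrm E\,R^q\ge\Phi(\varepsilon)$, where

$$\Phi(\varepsilon)=q\,a^{1+\varepsilon}\,\Gamma(1-\alpha)^a\frac{\Gamma(q)}{\Gamma(q+\varepsilon)}\Big[\alpha^2+\frac{2\alpha(1-\alpha)\varepsilon}{q+\varepsilon}+\frac{(1-\alpha)^2\varepsilon(1+\varepsilon)}{(q+\varepsilon)(a+\varepsilon)}\Big].$$

**Vicinity of ε = 0.** The function $\Phi$ is smooth at $0$, and $\Phi(0)=K(a)$. With $\psi$ the digamma function,

$$(\ln\Phi)'(0)=\ln a+\psi(b)-\psi(q)+b=\psi(2-\theta)-\theta+\ln a-\psi(a).$$

We use the classical bound $\ln a-\psi(a)>\theta/2$. Since $\psi$ is increasing and $\theta\le\frac13$,

$$(\ln\Phi)'(0)>\psi\Big(\frac53\Big)-\frac16=\frac43-\gamma+\frac{\pi}{2\sqrt3}-\frac32\ln3>0.015 .$$

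So $\Phi(\varepsilon)>K(1+q)$ for small $\varepsilon>0$, and any sufficiently large $k$ gives the required popularity. ∎
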